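# LOWER BOUNDS FOR SIMULTANEOUS APPROXIMATION BY ANALYTIC NEURAL NETWORKS WITH A FIXED THRESHOLD AND POSITIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the simultaneous approximation order of the networks $\sum_{j=0}^n c_j\sigma(hjx+b)$ on $[0,1]$ can be improved by the choice of the coefficients, the step $h>0$ and the transfer function. Let $m\ge1$ and $0<\alpha<1$. For every bounded nonconstant real analytic $\sigma$ and every fixed $b$, we find a function of Hölder smoothness $m+\alpha$ for which the error in the $r$-th derivative, $0\le r\le m$, is at least $cn^{r-m-\alpha}$ for infinitely many $n$. This order is exact when $\sigma$ and all its derivatives are nonzero at $b$. For arbitrary positive weights the bound holds with $n\log n$ in place of $n$, provided that $r\ge1$ or $\sigma$ is monotone. The weights and coefficients may be of any size. In contrast, if $j$ runs from $-n$ to $n$, every prescribed order is attained with a suitable entire squashing function.

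## 1. Introduction

A neural network with one hidden layer is a linear combination of functions $\sigma(w_jx+b_j)$, where $\sigma$ is the transfer function, the $w_j$ are the weights and the $b_j$ are the thresholds. We call $\sigma$ *sigmoidal* if its limits at $-\infty$ and $+\infty$ are $0$ and $1$, and a *squashing function* if it is also nondecreasing. A point $b$ is *non-vanishing* if $\sigma^{(k)}(b)\ne0$ for all $k\ge0$.

For the logistic function and a non-vanishing point $b$, Hahm [7] approximated $f\in C^m[0,1]$ and its derivatives by networks from
$$\mathcal A_n=\Big\{\sum_{j=0}^n c_j\sigma(hjx+b):\ c_j\in\mathbb R,\ h>0\Big\},$$
with error $c_1\omega(f^{(r)},n^{-1/2})+c_2/n$ in the $r$-th derivative. Replacing the Bernstein polynomials in that proof by better polynomials gives the Jackson order, as in Mhaskar [13]. Our goal is to decide whether another squashing function, or another choice of weights, can give more. We therefore also consider the larger classes
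$$\mathcal P_n=\Big\{c_0+\sum_{j=1}^n c_j\sigma(w_jx+b):\ w_j>0\Big\},\qquad \mathcal A_n^{\pm}=\Big\{\sum_{j=-n}^n c_j\sigma(hjx+b):\ h>0\Big\}.$$

With free thresholds, no lower bound holds for all analytic squashing functions. Maiorov and Pinkus [12] constructed one for which three neurons approximate every continuous function on an interval arbitrarily well. Earlier lower bounds accordingly restrict the transfer function or the parameters. For the logistic function, Maiorov and Meir [11] and Goebbels [6] obtained the Jackson order with $n\log n$ in place of $n$. For general $\sigma$, the Jackson order is optimal if the parameters depend continuously on $f$ [3], or if the inner parameters are prescribed, as in Li, Mao and Xu [8]. Attali [1] treats analytic $\sigma$ under bounds on the coefficients and the weights.

We show that a fixed threshold and positive weights make such restrictions unnecessary. For every bounded nonconstant analytic $\sigma$, the class $\mathcal A_n$ does no better than the Jackson order on a Hölder class for infinitely many $n$, with no logarithmic loss. The same holds for $\mathcal P_n$ up to a logarithm, for derivatives in general, and for the function itself when $\sigma$ has bounded variation (Theorem 3.5).

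Examples show that these hypotheses are needed. Any prescribed order can be attained by $\mathcal A_n^\pm$ with an entire squashing function, and by $\mathcal A_n$ with a $C^\infty$ one (Theorem 3.7). Thus replacing the forward differences of [7] by symmetric ones removes the lower bound altogether. The same theorem shows that "infinitely many $n$" cannot become "all large $n$". Without bounded variation, $\mathcal P_n$ can approximate the function itself faster than every power of $n$ (Theorem 3.8).

We count sign vectors as in [11, 17], and our examples use the idea of [12] of storing a net of target functions inside $\sigma$. The main work is to control cancellation between neurons with unbounded weights and coefficients when nothing quantitative is known about $\sigma$.

## 2. Preliminaries

We fix an integer $m\ge1$ and numbers $0<\alpha<1$ and $b\in\mathbb R$, and put $s=m+\alpha$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\|u\|_{C^m}=\max_{r\le m}\|u^{(r)}\|$, and $\omega$ for the modulus of continuity. Let
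$$\mathcal H=\{f\in C^m[0,1]:\ \|f\|_{C^m}\le1,\ \omega(f^{(m)},\delta)\le\delta^\alpha\text{ for }\delta>0\}.$$
The positive constants $c,C$ may change from line to line. They may depend on $m,\alpha,b,\sigma$ and on fixed auxiliary functions, but not on $n$ or on the network. In all estimates $n$ is sufficiently large.

A *cutoff* is a compactly supported smooth function $\zeta:\mathbb R\to[0,1]$ with $|\zeta^{(q)}|\le C^{q+1}q^{2q}$ for all $q\ge0$. Its Fourier transform, and each derivative of that transform, is $O(e^{-c\sqrt{|t|}})$. We use the following known results.

**(F)** (Fabry; see [14].) If the exponents of a power series have density zero and its radius of convergence is finite and positive, then every point of its circle of convergence is singular.

**(CE)** (Clarkson and Erdős [2].) If $\Lambda\subset\mathbb N$ and $\sum_{k\in\Lambda}1/k<\infty$, then $|a_k|\le C_\Lambda2^k\|p\|$ for every polynomial $p=\sum_{k\in\Lambda}a_kx^k$.

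**(T)** (Turán; see [15].) If $\nu(\xi)=\sum_{j=1}^pd_je^{it_j\xi}$ with real $t_j$, and $\Omega\subset\Omega'$ are compact intervals, then $\max_{\Omega'}|\nu|\le(C|\Omega'|/|\Omega|)^{p-1}\max_\Omega|\nu|$, with $C$ absolute.

**(W)** (Warren [17].) If $M\ge k$, then $M$ real polynomials of degree at most $d$ in $k$ variables take at most $(4edM/k)^k$ sign vectors in $\{-1,1\}^M$.

**(A)** (Arakelian; see [4].) A function continuous on $E_R=\{|z|\le R\}\cup\mathbb R$ and holomorphic in $|z|<R$ is a uniform limit on $E_R$ of entire functions.

We first record the known upper bound.

**Proposition 2.1.** *If $\sigma\in C^\infty(\mathbb R)$ and $b$ is non-vanishing, then for every $f\in\mathcal H$ there is $N\in\mathcal A_n$ with $\|f^{(r)}-N^{(r)}\|\le Cn^{r-s}$ for $0\le r\le m$.*

*Proof.* For fixed $k$ and $0<h\le1$, the network of [7, Lemma 3.5] satisfies
$$\sum_{j=0}^k(-1)^{k-j}\binom kj\frac{\sigma(hjx+b)}{h^k\sigma^{(k)}(b)}=x^k\int_{[0,1]^k}\frac{\sigma^{(k)}(b+hx\sum_i\tau_i)}{\sigma^{(k)}(b)}\,d\tau=x^k+O(h)\tag{1}$$
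in $C^m[0,1]$. So the $C^m$ closure of $\mathcal A_n$ contains all polynomials of degree at most $n$. By Trigub's theorem [16], one of them satisfies $\|f^{(r)}-p^{(r)}\|\le Cn^{r-m}\omega(f^{(m)},1/n)$ for all $r\le m$. □

The next lemma is a variant of Macintyre's gap theorem [10].

**Lemma 2.2.** *Let $\Theta$ be bounded, nonconstant and analytic on $[0,\infty)$, with Taylor series $\sum_{k\ge1}\theta_kx^k$ at $0$. Then, for infinitely many $n$, there are $1\le k_1<\dots<k_n\le n^2$ with $|\theta_{k_l}|\ge e^{-n^4}$ for all $l$.*

*Proof.* Let $\Lambda=\{k\ge1:|\theta_k|\ge e^{-k^2}\}$. It suffices to prove $\sum_\Lambda1/k=\infty$, for then the $n$-th element of $\Lambda$ is at most $n^2$ infinitely often.

Suppose that the sum is finite. The function $\Theta_2=\sum_{k\notin\Lambda}\theta_kz^k$ is entire of order zero. The series $\Theta_1=\sum_{k\in\Lambda}\theta_kz^k=\Theta-\Theta_2$ continues analytically along the positive axis, so it is entire by (F). Applying (CE) to the partial sums of $\Theta_1(Rx)$ gives
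$$\max_{|z|\le R/4}|\Theta_1|\le C\max_{[0,R]}|\Theta_1|\le C+C\max_{|z|\le R}|\Theta_2|.$$
Thus $\Theta$ is entire of order zero and bounded on a ray. By the Phragmén–Lindelöf theorem it is constant, a contradiction. □

**Lemma 2.3.** *Let $1\le X\le e^{n^{14}}$, let $0\le p\le2n^2$ be an integer, and suppose that*
$$|F^{(q)}(w)|\le\big(n^{14}q^3/(1+w)\big)^q\qquad(0\le w\le X,\ q\ge1).$$
*Then there is a piecewise polynomial $S$ of degree less than $n^{150}$ such that $E=F-S$ belongs to $W^{p,\infty}[0,X]$, $E^{(q)}(0)=0$ for $q<p$, and $|E^{(q)}|\le e^{-n^{14}}$ for $q\le p$. It has at most $n^{150}$ pieces, and the knots depend only on $n$ and $X$.*

*Proof.* Put $\eta=n^{-131}$ and $d=n^{17}$, and use the knots $(1+\eta)^l-1$, $l\ge0$. On each piece replace $F^{(p)}$ by its Taylor polynomial of degree $d-1$ at the left end. The error is at most $(n^{14}(2d)^3)^{2d}\eta^d\le e^{-d}$. Integrate $p$ times, starting from the Taylor data of $F$ at $0$. All the resulting errors are at most $X^pe^{-d}\le e^{-n^{14}}$. □

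**Lemma 2.4.** *Fix a compact interval $\Omega$. Let $1\le p\le n$, let $t_1,\dots,t_p\in[T+1,T'-1]$, and put $a=\max_{\xi\in\Omega}|\sum_jd_je^{it_j\xi}|$. Then every $v\in W^{p+2,\infty}[T,T']$ satisfies*
$$\Big|\sum_jd_jv(t_j)\Big|\le n^{Cp}a\sum_{q\le p+2}\int_T^{T'}|v^{(q)}|.$$

*Proof.* By (T), $|\sum_jd_je^{it_j\xi}|\le(C(1+|\xi|))^pa$ for real $\xi$. Take a cutoff $\zeta$, with absolute constants, supported in $[T,T']$ and equal to $1$ on $[T+1,T'-1]$. Fourier inversion bounds the left side by $C^pa(\|\zeta v\|_{L^1}+\|(\zeta v)^{(p+2)}\|_{L^1})$. Leibniz's rule completes the proof. □

We also need a one-sided form of Wiener's division lemma.

**Lemma 2.5.** *Let $0\ne\Psi\in L^1(\mathbb R)$ and $|\Psi(t)|\le Ce^{t/2}$. Then there are a compact interval $\Omega$ and $\mu,\beta\in L^1(\mathbb R)$ such that $\mu*\Psi=\beta$, $\widehat\beta=1$ on $\Omega$, and*
$$\int_{t<-Q}|\mu|\le Ce^{-Q^{1/3}},\qquad\int_{|t|>Q}|\beta^{(q)}|\le C^{q+1}e^{-Q^{1/3}}\qquad(Q>0,\ q\ge0).$$

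*Proof.* Let $\mathcal B$ be the convolution algebra $L^1$ with weight $\exp(\max(-t,0)^{1/3})$, with a unit $\mathbf 1$ adjoined. It contains $\Psi$. The weight is subexponential, so an element of $\mathcal B$ is invertible if its Fourier transform has no zero on $\mathbb R\cup\{\infty\}$ [5].

Choose $\lambda\in\mathbb C$ and an interval on which $\operatorname{Re}(\lambda\widehat\Psi)>0$. Let $\widehat\beta,\widehat\beta_1$ be cutoffs supported there, with $\widehat\beta=1$ on some interval $\Omega$ and $\widehat\beta_1=1$ on the support of $\widehat\beta$. The transform of $D=\mathbf 1-\beta_1+\lambda\beta_1*\Psi$ has positive real part. Hence $\mu=\lambda\beta*D^{-1}$ lies in $\mathcal B$, and $\mu*\Psi=\beta$. The last estimate follows from $\beta^{(q)}=\beta*(\beta_1')^{*q}$, since the weight $\exp(|t|^{1/3})$ is submultiplicative. □

## 3. Main results

We first estimate the cancellation among neurons with small weights, and then among those with large weights. Counting sign vectors then gives the lower bounds. The examples come last.

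Until the end of Theorem 3.5, $\sigma$ is bounded, nonconstant and real analytic on $\mathbb R$, and $\phi(x)=\sigma(x+b)-\sigma(b)$. Fix a nonzero cutoff $\rho$ supported in $[1/2,1]$ and put $\psi=\rho^{(m)}$. For integers $M\le n^2$ and $0\le i<M$, define
$$u^*(x)=\int u(xy)\psi(y)\,dy,\qquad L_iu=\int u\Big(\frac{M+i+y}{2M}\Big)\psi(y)\,dy.$$
Both operations annihilate constants. Integration by parts gives
$$|u^*(x)|\le Cx^r\|u^{(r)}\|,\qquad|L_iu|\le CM^{-r}\|u^{(r)}\|\qquad(0\le r\le m,\ 0\le x\le1).\tag{2}$$
Put $\Theta=\phi^*$ and $F_i(w)=L_i(\phi(w\,\cdot))$. For $N\in\mathcal P_n$,
$$N^*(x)=\sum_{j=1}^nc_j\Theta(w_jx),\qquad L_iN=\sum_{j=1}^nc_jF_i(w_j).$$
The function $\Theta$ is bounded and analytic. It is nonconstant, because $\phi$ is not a polynomial and $\int y^k\psi\,dy\ne0$ for $k\ge m$. We call $n$ *admissible* if it is large and satisfies the conclusion of Lemma 2.2 for $\Theta$.

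Each $F\in\{\Theta,F_0,\dots,F_{M-1}\}$ has the form $F(w)=\int\phi(wx)\chi(x)\,dx$, where $\chi$ is supported in $[1/2,1]$, $\int\chi=0$ and $\|\chi^{(l)}\|_{L^1}\le C(CMl^2)^l$. Let $\operatorname{osc}(w)$ be the oscillation of $\phi$ on $[w/2,w]$, so that $\operatorname{osc}(w)\le C\min(1,w)$. Then
$$|w^qF^{(q)}(w)|=\Big|\int\phi(wx)(x^q\chi)^{(q)}dx\Big|\le C(CMq^2)^q\operatorname{osc}(w)\qquad(q\ge0).\tag{3}$$
Using Cauchy's estimates for $\phi$ when $w$ is near $0$, and (3) otherwise, we get
$$|F^{(q)}(w)|\le\big(CMq^2/(1+w)\big)^q\qquad(w\ge0,\ q\ge1).\tag{4}$$

**Lemma 3.1.** *Let $n$ be admissible, $P=n^2+n+1$, and $H(y)=\sum_{j=1}^nc_j\Theta(u_jy)$ with $u_j\in(0,1]$. Then the following hold.*

(a) *$|H(y)|\le e^{n^7}y\|H\|$ for $0\le y\le1$.*

(b) *If $E\in W^{P,\infty}[0,1]$ and $E^{(q)}(0)=0$ for $q<P$, then $|\sum_jc_jE(u_j)|\le e^{n^7}\|H\|\,\|E^{(P)}\|$.*

(c) *If $u_j=j/n$, then $\max_j|c_j|\le e^{n^7}\|H\|$.*

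*Proof.* After merging equal nodes and adding zero terms, we may assume $u_1>\dots>u_n$. Put $K=n^2$, $U_k=\sum_jc_ju_j^k$ and $B=\max_{1\le k\le K}|\theta_kU_k|$.

For integers $e_1>\dots>e_n\ge0$, the quotient $\det(u_j^{e_i})/\prod_{i<j}(u_i-u_j)$ is a Schur polynomial [9]. It is a sum of $\prod_{i<j}(e_i-e_j)/(j-i)\le e_1^{n^2}$ monomials, of which the largest is $\prod_iu_i^{e_i-n+i}$. Start with the exponents $k_l$ of Lemma 2.2 and replace one of them by $k>K$. None of the ordered exponents decreases, so the largest monomial does not increase. By Cramer's rule there are numbers $|\lambda_l|\le k^{n^2}$ with $u_j^k=\sum_l\lambda_lu_j^{k_l}$ for all $j$. Since $k^{n^2}\le(n^2)!\,e^k$,
$$|U_k|\le nk^{n^2}e^{n^4}B\le e^{2n^4+k}B\qquad(k>K).\tag{5}$$

Let $\delta=e^{-3n^4}$. On $[0,\delta]$ we have $H(y)=\sum_k\theta_kU_ky^k$. Since $|\theta_k|\le C^k$, (5) gives
$$\sum_{k>K}|\theta_kU_k|y^k\le\tfrac12B(y/6)^K\qquad(0\le y\le\delta).$$
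By Bernstein's growth inequality, a polynomial of degree $K$ is bounded on $|z|\le\delta$ by $6^K$ times its maximum modulus on $[0,\delta]$. By Cauchy's estimates, $\sum_{k\le K}\theta_kU_ky^k$ therefore has modulus at least $B(\delta/6)^K$ somewhere on $[0,\delta]$. Consequently
$$B\le e^{4n^6}\|H\|,\qquad\max_{K<k\le K+n}|U_k|\le e^{5n^6}\|H\|.\tag{6}$$
Part (a) follows, because $|H(y)|\le(K+1)By$ for $y\le\delta$ and $|H(y)|\le y\|H\|/\delta$ for $y\ge\delta$.

For (b), write $E(u)=u^{K+1}v(u)$. Taylor's formula with integral remainder gives $\|v^{(q)}\|\le\|E^{(P)}\|$ for $q<n$. By Newton's formula, the polynomial of degree less than $n$ that interpolates $v$ at the $u_j$ has coefficients of total modulus at most $\sum_{q<n}2^q\|v^{(q)}\|/q!\le e^2\|E^{(P)}\|$. Now apply (6).

For (c), each Lagrange basis polynomial for the nodes $j/n$ has coefficients of total modulus at most $(2n)^n$. So (6) gives $|c_j|u_j^{K+1}\le(2n)^ne^{5n^6}\|H\|$. □

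Call a set $\mathcal N\subset\mathcal P_n$ *$M$-deficient* if, for every $y\in\mathbb R^M$, there are signs $\epsilon_0,\dots,\epsilon_{M-1}$ such that
$$\min_i\epsilon_i(L_iN-y_i)\le n^{-2s-1}\qquad\text{for all }N\in\mathcal N.$$
Suppose that every vector $(L_iN)_i$, $N\in\mathcal N$, is within $n^{-2s-1}$ in each coordinate of a value of one of $R$ polynomial maps $\mathbb R^k\to\mathbb R^M$ of degree at most $d$. Subtract $y$ from these maps and choose a sign vector that none of them takes. By (W), this is possible, and $\mathcal N$ is $M$-deficient, whenever
$$M\ge k\quad\text{and}\quad R(4edM/k)^k<2^M.\tag{7}$$

**Lemma 3.2.** *There is an integer $C_1$ such that, for admissible $n$, the networks $N\in\mathcal A_n$ with*
$$\|N^*\|\le n,\qquad|N^*(1)|>4\max_{[0,1/2]}|N^*|\tag{8}$$
*form a $C_1n$-deficient set.*

*Proof.* First let $h<1$. By (4) we may apply Lemma 2.3 to $F_i$ with $X=n$ and $p=P$, obtaining $S_i$. Lemma 3.1(b), with $u_j=hj/n$ and $H(y)=N^*(y/n)$, gives
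$$\Big|L_iN-\sum_{j=1}^nc_jS_i(hj)\Big|\le e^{n^7}n^{P+1}e^{-n^{14}}.$$

Next let $2^l\le h<2^{l+1}$ with $l\ge0$. We show that few values of $l$ can occur. For $\mathbf c\in\mathbb R^n$ and $l\ge-1$, put
$$|\mathbf c|_l=\max_{0\le x\le2^l}\Big|\sum_{j=1}^nc_j\Theta(jx)\Big|.$$
By Lemma 3.1(c),
$$e^{-n^7}\max_j|c_j|\le|\mathbf c|_l\le Cn\max_j|c_j|.\tag{9}$$
The unit balls $B_l$ of these norms decrease with $l$. If a network satisfying (8) has $2^l\le h<2^{l+1}$, then a multiple $\mathbf c$ of its coefficient vector has $|\mathbf c|_{l-1}=1$ and $|\mathbf c|_{l+1}>4$. Hence $B_{l+1}$ and $(\mathbf c+B_{l+1})/2$ are disjoint subsets of $B_{l-1}$, and
$$\log\operatorname{vol}B_{l-1}-\log\operatorname{vol}B_{l+1}\ge\log(1+2^{-n}).$$
By (9), the sum of the left side over all $l\ge0$ is at most $n^9$. Thus at most $3^n$ values of $l$ occur.

For each of them, apply Lemma 2.3 with $X=1$ and $p=0$ to the functions $w\mapsto F_i(2^lj(1+w))$. Since (8) and (9) give $|c_j|\le ne^{n^7}$, this changes $L_iN$ by at most $n^2e^{n^7-n^{14}}$.

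We have now covered all possible $h$ by at most $4^n$ intervals. On each, $L_iN$ is within $n^{-2s-1}$ of $\sum_jc_jp_{ij}(h)$, where the $p_{ij}$ are polynomials of degree less than $n^{150}$. Write the exponents of $h$ in base $n$, and regard the numbers $h^{an^t}$, $0\le a<n$, $0\le t<150$, as independent variables. Together with the $c_j$, this gives maps of degree at most $151$ in $151n$ variables. Condition (7) becomes $M\ge151n$ and $4^n(4eM/n)^{151n}<2^M$. It holds for $M=C_1n$ with $C_1$ large. □

We turn to arbitrary positive weights. Put $\gamma=0$ if $\sigma$ has bounded variation, and $\gamma=1/2$ otherwise. Define
$$\widetilde F(t)=e^{-\gamma t}F(e^t),\qquad V(t)=e^{-\gamma t}\operatorname{osc}(e^t).$$
In both cases $V\in L^1(\mathbb R)$ and $V(t)\le C\min(1,e^{t/2})$. By (3) and the chain rule,
$$|\widetilde F^{(q)}(t)|\le C(CMq^3)^qV(t)\qquad(F=\Theta\text{ or }F_i,\ q\ge0).\tag{10}$$
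For $\Theta$ this holds with $M=1$. Let $\Omega,\mu,\beta$ be given by Lemma 2.5 for $\Psi=\widetilde\Theta$.

Given $N\in\mathcal P_n$, put $t_j=\log w_j$, $d_j=c_jw_j^\gamma$ and $Q=n^9$. Split the set $\{0\}\cup\{t_j:t_j>0\}$ at every gap longer than $3Q$. Let $I_0$ consist of the indices $j$ for which $t_j\le0$ or $t_j$ lies in the part containing $0$. The index sets of the other parts are called *clusters*. Let $t_*\le3nQ$ be the largest element of the part containing $0$, and let $W=e^{t_*}$. Put
$$H(y)=\sum_{j\in I_0}c_j\Theta(w_jy/W),\qquad a_I=\max_{\xi\in\Omega}\Big|\sum_{j\in I}d_je^{it_j\xi}\Big|\quad\text{for each cluster }I.$$
The next lemma shows that different clusters cannot cancel one another to any great extent.

**Lemma 3.3.** *If $n$ is admissible and*
$$|N^*(x)|\le nx^\gamma\qquad(0<x\le1),\tag{11}$$
*then $a:=\sum_Ia_I\le n^{13}$ and $\|H\|\le e^{2n^2}$.*

*Proof.* Let
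$$g(t)=\sum_{j\notin I_0}d_j\widetilde\Theta(t+t_j),\qquad D=n+e^{n^2}a.$$
Lemma 2.4 and (10) give $|g|\le e^{n^2}a$ on $\mathbb R$. Moreover,
$$e^{-\gamma t}N^*(e^t)=g(t)+e^{-\gamma t}H(e^{t+t_*}).$$
Taking $t\le-t_*$, we obtain $\|H\|\le DW^{-\gamma}$. By Lemma 3.1(a), the last term then has modulus at most $e^{n^7}De^{(1-\gamma)(t+t_*)}$ for these $t$. Hence
$$|g(t)|\le n+e^{-n^3}D\qquad(t\le-t_*-Q).$$

Now $G=\mu*g$ is the sum of the functions $G_I(t)=\sum_{j\in I}d_j\beta(t+t_j)$. Splitting $\int\mu(\tau)g(t-\tau)\,d\tau$ at $\tau=-Q$ and using Lemma 2.5, we get
$$|G(t)|\le C(n+e^{-n^3}D)\qquad(t\le-t_*-2Q).\tag{12}$$
The intervals $J_I=[-\max_It_j-Q,\,-\min_It_j+Q]$ are disjoint, have length at most $3nQ$, and lie in the range of (12). Apply Lemma 2.4 to $v=\beta(t+\cdot)$, with $T=\min_It_j-1$ and $T'=\max_It_j+1$, and integrate over $t\notin J_I$. This gives
$$\int_{\mathbb R\setminus J_I}|G_I|\le n^{Cn}a_I\sum_{q\le n+2}\int_{|\tau|>Q-1}|\beta^{(q)}|\le e^{-n^3/2}a_I.$$
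Since $\widehat\beta=1$ on $\Omega$, it follows that
$$a_I\le\|G_I\|_{L^1}\le\int_{J_I}|G|+e^{-n^3/2}a\le Cn^{10}(n+e^{-n^3}D)+e^{-n^3/2}a.$$
Summing over the at most $n$ clusters gives $a\le Cn^{12}+a/2$. Therefore $a\le n^{13}$ and $\|H\|\le D\le e^{2n^2}$. □

**Lemma 3.4.** *There is $C_2$ such that, for admissible $n$, the networks $N\in\mathcal P_n$ satisfying (11) form a $\lceil C_2n\log n\rceil$-deficient set.*

*Proof.* All constants below are independent of $M\le n^2$. For the indices in $I_0$, replace $F_i$ by its approximant from Lemma 2.3 with $X=e^{3nQ}$ and $p=P$. By Lemmas 3.1(b) and 3.3, this changes $L_iN$ by at most $e^{n^7+2n^2}X^Pe^{-n^{14}}\le e^{-n}$.

Let $I$ be a cluster of $p$ indices. Put $z=\lfloor\min_It_j\rfloor-1$ and $\ell=4nQ$. By Lemmas 2.4 and 3.3 and by (10), its contribution to $L_iN$ satisfies
$$\Big|\sum_{j\in I}d_j\widetilde F_i(t_j)\Big|\le n^{Cp}\int_z^{z+\ell}V.\tag{13}$$
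Discard the cluster if the right side is at most $n^{-2s-3}$. Since $\sum_{z\in\mathbb Z}\int_z^{z+\ell}V=\ell\|V\|_{L^1}$, a retained cluster of size $p$ has at most $n^{Cp}$ possible values of $z$.

For a retained cluster, replace $\widetilde F_i(z+\cdot)$ on $[0,\ell]$ by its approximant from Lemma 2.3 with $n+2$ derivatives. The hypothesis of that lemma follows from (10). By Lemma 2.4, the change in $L_iN$ is at most $e^{-n}$. The total of all the changes is less than $n^{-2s-1}$.

Order the weights increasingly. There are at most $4^n$ ways to specify the clusters and which of them are retained. There are at most $\prod_In^{C|I|}\le n^{Cn}$ choices of the integers $z$, and at most $n^{150n}$ choices of the pieces containing the weights. Once these are fixed, the approximation to $(L_iN)_i$ is a polynomial map of degree at most $n^{150}$ in $2n$ variables, namely $(c_j,w_j)$ for $j\in I_0$ and $(d_j,t_j)$ otherwise. The product in (7) is therefore at most $n^{Cn}$. This is less than $2^M$ for $M=\lceil C_2n\log n\rceil$ with $C_2$ large. □

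Lemmas 3.2 and 3.4 now yield the main theorem.

**Theorem 3.5.** *Let $\sigma$ be bounded, nonconstant and real analytic on $\mathbb R$, and let $b$ be fixed.*

(a) *There are $f\in\mathcal H$, $c>0$ and infinitely many $n$ such that*
$$\|f^{(r)}-N^{(r)}\|\ge c\,n^{r-m-\alpha}\qquad\text{for all }N\in\mathcal A_n\text{ and }0\le r\le m.$$

(b) *There are $f\in\mathcal H$, $c>0$ and infinitely many $n$ such that*
$$\|f^{(r)}-N^{(r)}\|\ge c\,(n\log n)^{r-m-\alpha}\qquad\text{for all }N\in\mathcal P_n\text{ and }1\le r\le m.$$
*If $\sigma$ has bounded variation, in particular if it is a squashing function, then $r=0$ may be included.*

*Proof.* Choose admissible $n_1<n_2<\cdots$. Let $M_l=C_1n_l$ in case (a) and $M_l=\lceil C_2n_l\log n_l\rceil$ in case (b). We take $n_1$ and all the ratios $M_{l+1}/M_l$ sufficiently large. Define
$$f=\psi+\sum_{l\ge1}f_l,\qquad f_l(x)=M_l^{-s}\sum_{i=0}^{M_l-1}\epsilon_{l,i}\,\psi(2M_lx-M_l-i).$$
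The signs at step $l$ are those supplied by Lemma 3.2 or Lemma 3.4 for $n=n_l$ and $y_i=L_i(\psi+f_1+\dots+f_{l-1})$.

The series converges in $C^m$, and
$$\sum_l\omega(f_l^{(m)},\delta)\le C\sum_lM_l^{-\alpha}\min(1,M_l\delta)\le C\delta^\alpha.$$
So a positive multiple of $f$ lies in $\mathcal H$, and it suffices to prove the bounds for $f$. Put $\kappa=\int\psi^2$. Then $f^*=0$ on $[0,1/2]$, and $f^*(1)\ge\kappa/2$.

Let $n=n_l$, and let $N$ and $r$ be as in the statement. We may assume that $\|f^{(r)}-N^{(r)}\|$ is below a small fixed constant. Then (2) gives $\|f^*-N^*\|\le\kappa/11$ and $|N^*(x)|\le Cx^r$. Hence (8) holds in case (a). In case (b), (11) holds because $r\ge\gamma$. So there is an index $i$ with $\epsilon_{l,i}(L_iN-y_i)\le n^{-2s-1}$. Since $L_if_l=\epsilon_{l,i}\kappa M_l^{-s}$ and $M_l\le n^2$,
$$\epsilon_{l,i}L_i(f-N)\ge\kappa M_l^{-s}-n^{-2s-1}-C\sum_{k>l}M_k^{-s}\ge\tfrac12\kappa M_l^{-s}.$$
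By (2), $\|f^{(r)}-N^{(r)}\|\ge cM_l^{r-s}$. □

By Proposition 2.1, the order in (a) is exact at every non-vanishing point, and so is the exponent in (b). We do not know whether the logarithm in (b) can be removed.

We now construct the examples. Let $\mathcal K$ be the compact subset of $C^m[0,1]$ obtained by subtracting from each $f\in\mathcal H$ its Taylor polynomial of degree $m$ at $0$.

**Lemma 3.6.** *For $\varepsilon,\delta>0$ there are $g\in C^\infty[0,\infty)$, vanishing near $0$, and finitely many pairs $(a_i,h_i)$ with $0<h_i\le\delta$, such that*
$$\max_{f\in\mathcal K}\min_i\|f-a_ig(h_i\,\cdot)\|_{C^m}<\varepsilon.\tag{14}$$

*Proof.* Each member of $\mathcal K$, extended by zero to the left, is of class $C^m$. By translation, mollification and compactness, $\mathcal K$ has a finite $\varepsilon/2$-net consisting of restrictions of smooth functions $v_i$ supported in some $[\tau,2]$, $0<\tau<1$. Put $h_i=\delta(\tau/2)^i$ and $g(y)=\sum_i\eta^iv_i(y/h_i)$. On $[0,1]$,
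$$\eta^{-i}g(h_ix)=v_i(x)+\sum_{l>i}\eta^{l-i}v_l(h_ix/h_l).$$
Take $a_i=\eta^{-i}$ with $\eta>0$ small. □

**Theorem 3.7.** *Let $(\varepsilon_n)$ be any sequence of positive numbers. In each of the following cases there is a strictly increasing squashing function $\sigma$, with $b$ as a non-vanishing point, such that*
$$\sup_{f\in\mathcal H}\ \inf_{N\in\mathcal N_n}\|f-N\|_{C^m}\le\varepsilon_n.$$

(a) *$\sigma$ is entire, $\mathcal N_n=\mathcal A_n^\pm$, and the estimate holds for all large $n$.*

(b) *$\sigma$ is entire, $\mathcal N_n=\mathcal A_n$, and the estimate holds for infinitely many $n$.*

(c) *$\sigma\in C^\infty(\mathbb R)$, $\mathcal N_n=\mathcal A_n$, and the estimate holds for all large $n$.*

*Proof.* Put $\delta_n=n^{-1}\min(1,\varepsilon_1,\dots,\varepsilon_n)$ and
$$\Delta_nu(y)=\sum_{j=0}^n(-1)^{n-j}\binom nju(jy).$$
This operator annihilates $y^k$ for $k<n$. For $k\ge n$ it multiplies $y^k$ by a positive number, the number of surjections from $k$ points onto $n$ points.

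Call $u\in C^m[0,1]$ *$(n,\varepsilon)$-rich* if (14) holds for $g=\Delta_nu$ and some finite set of pairs with $0<h_i\le\min(\varepsilon,1/n)$. This is an open condition on $u$. If $n\ge m$ and $\sigma(b+\cdot)$ is $(n,\varepsilon)$-rich, then every $f\in\mathcal H$ is within $C\varepsilon$ of $\mathcal A_n$ in $C^m$, because (1) supplies the Taylor polynomial of $f$ with the same step $h_i$. If instead the even or the odd part of $\sigma(b+\cdot)$ is $(n,\varepsilon)$-rich, the same holds for $\mathcal A_n^\pm$.

(a) We make the even and odd parts rich in turn. Let $X_0$ and $X_1$ be the spaces of even and of odd entire functions that are real and bounded on $\mathbb R$. With the norms $\sup_{E_R}|v|$ they are Fréchet spaces. Put $\Gamma v(z)=\int_0^ze^{-t^2}v(t)\,dt$.

*Claim. For every nonempty open $O\subset X_j$ there is $n(O)$ such that, for all $n\ge n(O)$ and all $\varepsilon>0$, some $v\in O$ has $\Gamma v$ $(n,\varepsilon)$-rich.*

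Indeed, $O$ contains a set $\{v\in X_j:\sup_{E_R}|v-v_0|<2\delta\}$ with $R\ge2$. Choose a Taylor polynomial $p$ of $\Gamma v_0$ with $|e^{z^2}p'-v_0|<\delta$ on $|z|\le R$, and let $n(O)$ exceed $m$ and $\deg p$.

Given $n$ and $\varepsilon$, take $g$ from Lemma 3.6 with steps at most $\min(\varepsilon,1/n)$. Since $g$ vanishes near $0$, it is a limit in $C^m[0,1]$ of polynomials that are divisible by $y^n$ and have the parity of the functions in $\Gamma X_j$. The operator $\Delta_n$ is a bijection on these polynomials, so one of them, $q$, is rich. Then $p+\eta q$ is rich for every $\eta\ne0$.

For small $\eta$, the function $d=e^{z^2}(p+\eta q)'-v_0$ has modulus less than $\delta$ on $|z|\le R$. Extend it to $E_R$ by the constants $d(\pm R)$. By (A) and symmetrization, it is a uniform limit on $E_R$ of functions $d_k\in X_j$. For large $k$ we have $v_0+d_k\in O$, and $\Gamma(v_0+d_k)\to p+\eta q$ in $C^m[0,1]$. This proves the claim.

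Start with
$$O_0=\{v\in X_0:\sup\nolimits_{\mathbb R}|v-1|<1/3\},\qquad O_1=\{v\in X_1:\sup\nolimits_{\mathbb R}|v|<1/3\},$$
and $n_0=n(O_0)$. Given $O_l$, $O_{l+1}$ and $n_l\ge n(O_l)$, first choose $n_{l+1}>\max(n_l,n(O_{l+1}))$. Then choose a nonempty open set $O_{l+2}$, of diameter less than $2^{-l}$ in a complete metric and with closure in $O_l$, on which
$$\Gamma v\text{ is }(n_l,\delta_{n_{l+1}})\text{-rich},\qquad(\Gamma v)^{(l+1)}(0)\ne0.$$
The first condition is possible by the claim. The second is open and dense, as one sees by adding multiples of $z^le^{-z^2}$.

The sets with even and with odd indices shrink to functions $v_{\rm e}$ and $v_{\rm o}$, and $v_{\rm e}+v_{\rm o}\ge1/3$ on $\mathbb R$. Define
$$\sigma(x+b)=c\int_{-\infty}^xe^{-t^2}\big(v_{\rm e}(t)+v_{\rm o}(t)\big)\,dt,$$
with $c$ chosen so that the limit at $+\infty$ is $1$. This is an entire, strictly increasing squashing function, and $b$ is non-vanishing. For $n_l\le n<n_{l+1}$, the even or the odd part of $\sigma(b+\cdot)$ is $(n_l,\delta_{n_{l+1}})$-rich. So the error is at most $C\delta_n$, which is at most $\varepsilon_n$ for large $n$.

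(b) The claim holds in $X_0\oplus X_1$ by the same proof. Start from $\{v:\sup_{\mathbb R}|v-1|<1/2\}$ and use a single nested sequence, making $\Gamma v$ $(n_l,\delta_{n_l})$-rich and $(\Gamma v)^{(l+1)}(0)\neq0$ at step $l$.

(c) Start with a smooth squashing function with positive derivative which, near $b$, is a polynomial of degree $m$ with nonzero derivatives at $b$ up to order $m$. At step $n>m$, suppose that the current function is a polynomial of degree less than $n$ on $[b-\delta,b+\delta]$, where $\delta\le1$. Take $g$ from Lemma 3.6, with accuracy $\delta_n$ and steps at most $\min(\delta_n,\delta/n)$. The recursion
$$q(y)=g(y/n)-\sum_{j=1}^{n-1}(-1)^{n-j}\binom njq(jy/n)$$
defines a smooth solution of $\Delta_nq=g$ on $[0,\infty)$ that vanishes near $0$. Extend $q$ by zero to the left.

Let $\zeta$ be a cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Adding $\eta(\zeta q)(x-b)$, $\eta\ne0$, makes $\sigma(b+\cdot)$ $(n,\delta_n)$-rich. Then add $\eta'\zeta(x-b)(x-b)^n$ with $\eta'\ne0$. The result is a polynomial of degree $n$ near $b$, so the induction continues. Choose the successive numbers $\eta,\eta'$ so small that the series converges in $C^\infty$, the derivative of the limit is positive, and every richness condition obtained persists. The limit has the required properties. □

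Finally, bounded variation cannot be omitted from the case $r=0$ of Theorem 3.5(b).

**Theorem 3.8.** *There is an entire sigmoidal function $\sigma$ such that*
$$\sup_{f\in\mathcal H}\ \inf_{N\in\mathcal P_n}\|f-N\|\le Ce^{-cn^{1/3}}.$$

*Proof.* Let $Z$ be the space of real continuous functions on $\mathbb R$ vanishing at $0$ and at $\pm\infty$. Its entire members are dense in it. For $u,v\in Z$,
$$\sup_x\big(|u(x)|+|v(Rx)|\big)\to\max(\sup|u|,\sup|v|)\qquad\text{as }R\to0\text{ or }R\to\infty.\tag{15}$$

Starting from $\phi_0=\frac12\operatorname{erf}$, we construct entire functions $\phi_k$ with $\phi_k-\phi_{k-1}\in Z$ and $|\phi_k-\phi_{k-1}|\le2k^{-2}$ on $\mathbb R$. In particular $|\phi_k|\le4$. We also construct finite lists of coefficients and positive weights, each entry having at most $400k^3$ terms, such that
$$\max_{f\in\mathcal H}\ \min_{\text{list}}\Big\|f-f(0)-\sum_jc_j\phi_k(w_j\,\cdot)\Big\|<2^{2-k}.\tag{16}$$
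For $k=0$ the empty sum suffices.

Let $k\ge1$. Take the remainders from step $k-1$ that have norm at most $2^{3-k}$, and divide them by $2^{3-k}$. They form a compact set, which has a finite $1/10$-net on $[0,1]$ consisting of entire $v\in Z$ with $\sup|v|\le1$. List the net as $v_1,v_2,\dots$, repeating each member $200k^2$ times. Choose $T$ with $\|v_i(\cdot/T)\|\le1/10$ for all $i$, and put
$$\phi_k(x)=\phi_{k-1}(x)+k^{-2}\sum_iv_i(x/R_i).$$

Let $\phi_{k,i}$ be this expression with only the terms preceding $v_i$, and let $e_i(y)=\phi_{k,i}(y)-\phi_{k,i}(y/T)$. Then $e_i\in Z$, $|e_i|\le8$, and $e_i$ does not depend on $R_i$. By (15), we can choose $R_1,R_2,\dots$ successively so large that
$$\sum_i|v_i(x/R_i)|<2,\qquad\sum_i|e_i(R_ix)|<10.$$
On $[0,1]$,
$$\phi_k(R_ix)-\phi_k(R_ix/T)=k^{-2}\big(v_i(x)-v_i(x/T)\big)+e_i(R_ix)+r_i(x),$$
where $r_i$ comes from the later terms and is as small as we wish. Sum over the $200k^2$ copies of a member $v$ of the net, and divide by $200$. The resulting $400k^2$ neurons approximate $v$ within $1/5$, and hence the scaled remainder within $3/10$.

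By taking the $R_i$ large, we also make $\phi_k-\phi_{k-1}$ as small as we wish on any given disc. So the earlier networks change arbitrarily little, and (16) follows. For the same reason we can arrange that $\phi=\lim\phi_k$ is entire and satisfies (16) in place of $\phi_k$ for every $k$. Then $\sigma(x+b)=\frac12+\phi(x)$ is the required function. □

By Theorem 3.5(b), the same networks cannot approximate first derivatives on $\mathcal H$ with error $o((n\log n)^{1-s})$. For this $\sigma$, approximation of a function alone and simultaneous approximation therefore have entirely different orders.

## References

[1] J.-G. Attali, *Analytic regularity and approximation limits of coefficient-constrained shallow networks*, arXiv:2601.04914, 2026.

[2] J. A. Clarkson and P. Erdős, *Approximation by polynomials*, Duke Math. J. **10** (1943), 5–11.

[3] R. A. DeVore, R. Howard, and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math. **63** (1989), 469–478.

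[4] D. Gaier, *Lectures on Complex Approximation*, Birkhäuser, Boston, 1987.

[5] I. Gelfand, D. Raikov, and G. Shilov, *Commutative Normed Rings*, Chelsea, New York, 1964.

[6] S. Goebbels, *On sharpness of error bounds for univariate approximation by single hidden layer feedforward neural networks*, Results Math. **75** (2020), Paper No. 109.

[7] N. Hahm, *The simultaneous approximation order by neural networks with a squashing function*, Bull. Korean Math. Soc. **46** (2009), no. 4, 701–712.

[8] J. Li, T. Mao, and J. Xu, *Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations*, arXiv:2608.18520, 2026.

[9] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.

[10] A. J. Macintyre, *Asymptotic paths of integral functions with gap power series*, Proc. London Math. Soc. (3) **2** (1952), 286–296.

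[11] V. E. Maiorov and R. Meir, *On the near optimality of the stochastic approximation of smooth functions by neural networks*, Adv. Comput. Math. **13** (2000), 79–103.

[12] V. Maiorov and A. Pinkus, *Lower bounds for approximation by MLP neural networks*, Neurocomputing **25** (1999), 81–91.

[13] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Computation **8** (1996), 164–177.

[14] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, Amer. Math. Soc., Providence, 1994.

[15] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J. **5** (1994), 663–717.

[16] R. M. Trigub, *Approximation of functions by polynomials with integer coefficients*, Izv. Akad. Nauk SSSR Ser. Mat. **26** (1962), 261–280.

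[17] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. **133** (1968), 167–178.
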